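\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\setlist[enumerate]{label=\normalfont(\roman*),noitemsep,leftmargin=*}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
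\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\wh}{\widehat}

\title{Confidence Bands in Boundary Discontinuity Designs:\\ A Rank-Based Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boundary discontinuity design identifies treatment effects along the boundary
between the treated and control regions of a multivariate score. Cattaneo,
Titiunik and Yu proved that local polynomial confidence intervals and simulated
confidence bands for these effects have asymptotically exact coverage. We give a
short, self-contained proof of their theorem. We show that, for every $k$, the
observed supremum statistic exceeds $k$ simulated ones with probability tending
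to $1/(k+1)$, so the simulated $p$-value is asymptotically uniform. This limit
follows from one Lindeberg replacement and one Gaussian integration by parts.
The proof needs no VC theory, chaining, coupling or Gaussian comparison
inequality, and it does not need consistency of the estimated covariances between
boundary points. It covers scores of any dimension, derivatives and irregular
boundaries, under a weaker bandwidth condition.
\end{abstract}

\section{Introduction}

We revisit uniform inference in boundary discontinuity (BD) designs. In such a
design a unit is treated when its multivariate score $\bX_i$ falls in a known
region, and causal effects are identified along the boundary $\B$ of that region.
An example is the Colombian program \textit{Ser Pilo Paga}, whose tuition subsidy
required both a high test score and a low wealth index \cite{LRS}. The target is
the \textit{Boundary Average Treatment Effect Curve} (BATEC),
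\[
  \tau(\bx)=\E[Y_i(1)-Y_i(0)\mid\bX_i=\bx],\qquad \bx\in\B .
\]

Cattaneo, Titiunik and Yu \cite{CTY}, henceforth CTY, estimate this curve by local
polynomial regression on each side of $\B$. Their main inference result,
Theorem~3, says that the resulting intervals and bands have asymptotically exact
coverage. The band compares $M_0$, the largest absolute $t$-statistic along $\B$,
with a quantile of the supremum of a Gaussian process simulated from the estimated
covariance function. Their proof connects the two through a Gaussian process with
the population covariance. It verifies VC-type entropy bounds, and then applies
the maximal inequality and the coupling of \cite{CCK14b} and the
anti-concentration inequality of \cite{CCK14a}. Next it estimates the covariance
function uniformly over $\B\times\B$, compares the two Gaussian processes on a
grid using \cite{CCKK22}, and passes from the grid to $\B$ by chaining.

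We work instead with the rank of $M_0$ among simulated suprema $M_1,\dots,M_k$.
Let $U=\P[M_1<M_0\mid\text{data}]$. Up to ties, the band covers the curve exactly
when $U\le1-\alpha$. Since the draws are independent given the data,
\begin{equation}\label{eq:moments}
  \E[U^k]=\P\big[M_0>\max(M_1,\dots,M_k)\big].
\end{equation}
It is therefore enough to show that this unconditional probability tends to
$1/(k+1)$, the $k$th moment of the uniform law. To first order, $M_l$ is the
maximum of finitely many sums in which observation $i$ is multiplied by
$\xi_{il}$. Here $\xi_{i0}=1$, and $\xi_{i1},\dots,\xi_{ik}$ are independent
standard normal variables. \emph{These $k+1$ multipliers are orthonormal.} Hence
the first two moments do not distinguish the observed sums from the simulated
ones, and Lindeberg's method depends only on matching those two moments.

The paper has three contributions. The first is the reduction just described,
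which avoids any analysis of the conditional law of the simulated process. The
second is a one-page proof of the limit $1/(k+1)$, in which a single softmax
function supplies the smoothing, the value of the limit and the control of near
ties. The third is scope. One argument gives both intervals and bands in the
general setting of CTY's supplement, and it lowers the factor $(\log n)^9$ in
their bandwidth condition to $(\log n)^3$.\footnote{The main text of the December
2026 revision of \cite{CTY} takes $v=2$, has the factor $(\log n)^4$, and allows
$\B$ to reach the edge of the support. It describes the same method of proof.
Theorem~\ref{thm:main} contains that statement too. References to the supplement
follow the earlier version, with general $v$ and the factor $(\log n)^9$.}

\subsection{Organization and Related Literature}

Section~\ref{sec:setup} gives the assumptions and the estimator, which are taken
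from CTY. Section~\ref{sec:batec} states the coverage theorem and three lemmas
that linearize the $t$-statistic and its simulated counterpart. These lemmas do
the work of CTY's preliminary lemmas, and we prove them from scratch.

Section~\ref{sec:rank} states and proves the limit $1/(k+1)$ for general maxima of
sums. Its ingredients have precedents. Studying a resampling method through the
unconditional joint law of several replicates goes back to Hoeffding
\cite{Hoeffding}; see \cite{BK} for the bootstrap. The closest use of orthonormal
multipliers is by Hemerik, Goeman and Finos \cite{HGF}, who show in fixed
dimension that a score statistic and its sign-flipped versions are asymptotically
independent and identically distributed. Replacement arguments for softmax
functionals appear in \cite{CH,Chatterjee}. The stability of softmax weights under
small increments, and the separate treatment of large increments, come from
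\cite{CCK13,CCK14b}. A related logistic smoother is used in \cite{CCKK26}. Our
integration by parts identity is standard in spin glass theory (see
\cite[Lemma~2]{CR}), and Chernozhukov and Koike \cite{CK} derive Gaussian
anti-concentration from a closely related calculation. Belloni, Fang and Shen
\cite{BFS} approximate the probability that one maximum exceeds another by
combining a density bound with the central limit theorem of \cite{CCKK22}. Their
results, and the much sharper approximations in \cite{CCKK26,LM}, give error rates
at the price of far longer proofs. We use none of them.

Section~\ref{sec:proofs} contains the remaining proofs. Section~\ref{sec:ext}
records further consequences, including the distributional statements in CTY's
supplement.

\subsection{Notation}

Limits are taken as $n\to\infty$. The relation $a\lesssim b$ means $a\le Cb$ for
large $n$, with $C$ independent of $n$ and of the point of $\B$ under
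consideration. The symbols $O_\P$ and $o_\P$ are always uniform over $\B$. The
largest absolute entry of an array is $\|\cdot\|_\infty$, multi-index notation is
standard, and $\Phi$ is the standard normal distribution function. Probability
spaces are completed, so that suprema of Borel functions over $\B$ are measurable.

Besides Dini's theorem and the method of moments on $[0,1]$, the proof uses two
textbook facts.
\begin{itemize}[noitemsep,leftmargin=*]
\item \textit{Bernstein's inequality} \cite[Theorem~2.10]{BLM}. If $V_i$ are
independent and centered, $|V_i|\le b$ and $\sum_i\E V_i^2\le\sigma^2$, then
$\P[|\sum_iV_i|>\sigma\sqrt{2u}+bu]\le2e^{-u}$ for $u>0$.
\item \textit{Gaussian integration by parts.} If $G$ is a centered Gaussian vector
and $f$ is smooth with bounded gradient, then
$\E[G_af(G)]=\sum_b\E[G_aG_b]\,\E[\partial_bf(G)]$.
\end{itemize}

\section{Setup}\label{sec:setup}

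The score has compact support $\X\subseteq\mathbb{R}^d$, partitioned into Borel
sets $\A_0$ (control) and $\A_1$ (treatment). We observe $\bX_i$ and $Y_i$, where
$Y_i=Y_i(t)$ when $\bX_i\in\A_t$, and we write $\bV$ for the sample. Inference is
over a nonempty compact set $\B\subseteq\X$, usually the common boundary of the
two regions. The bandwidths $\bh=(h_1,\dots,h_d)$ are positive and nonrandom. Put
\[
  \bH=\operatorname{diag}(\bh),\qquad |\bH|=h_1\cdots h_d,\qquad
  \bar h=\max_lh_l,\qquad m=n|\bH| .
\]

\begin{assumption}[Data Generating Process]\label{a:dgp}
Let $p\ge0$ be an integer, $v\ge2$, $q=2+v$, and $t\in\{0,1\}$.
\begin{enumerate}
\item The vectors $(Y_i(0),Y_i(1),\bX_i)$, $1\le i\le n$, are i.i.d.
\item $\bX_i$ has a density that is bounded, and bounded away from zero, on $\X$.
\item $\mu_t(\bx)=\E[Y_i(t)\mid\bX_i=\bx]$ extends to a $C^{p+1}$ function on an
open set containing $\X$.
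\item $\inf_{\bx\in\X}\mathbb{V}[Y_i(t)\mid\bX_i=\bx]>0$ and
$\sup_{\bx\in\X}\E[|Y_i(t)|^q\mid\bX_i=\bx]<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Boundary and Kernel]\label{a:ker}
\leavevmode
\begin{enumerate}
\item The kernel $K\ge0$ is either Lipschitz with compact support, or the
indicator of $[-1,1]^d$.
\item There is $\kappa>0$ such that, for large $n$, all $\bx\in\B$ and
$t\in\{0,1\}$, the set
$E_{t,\bx}=\{\bu:K(\bu)\ge\kappa,\ \bx+\bH\bu\in\A_t\}$ has Lebesgue measure at
least $\kappa$.
\end{enumerate}
\end{assumption}

These assumptions follow from those of CTY, and only
Assumption~\ref{a:ker}(ii) needs comment. Their supplement assumes that
$\int_DK(\bu)\I(\bx+\bH\bu\in\A_t)\,d\bu\gtrsim1$ for a set $D$ on which $K$ is
bounded away from zero. This implies (ii) because $K$ is bounded.

Their main text has $d=2$, $h_1=h_2=h\to0$, $K(\mathbf 0)>0$, and a boundary made
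of finitely many segments. The lines through the segments, together with a fine
square grid, cut a neighborhood of $\B$ into finitely many convex polygons, each
with its interior in one region. Every $\bx\in\B$ lies in a closed polygon $P$ of
each region. (This is implicit in CTY, since otherwise one of the two fits at $\bx$
has no data, and their revision assumes it.) By convexity,
$\bx+hc(P-\bx)\subseteq P$ whenever $hc\le1$. For a small fixed $c>0$ we also have
$K\ge K(\mathbf 0)/2$ on $c(P-\bx)$, whose area is $c^2$ times that of $P$. So (ii)
holds here as well.

Fix a multi-index $\bnu$ with $|\bnu|\le p$. From now on
$\tau(\bx)=\mu_1^{(\bnu)}(\bx)-\mu_0^{(\bnu)}(\bx)$, so that $\bnu=\mathbf0$ gives
the BATEC. Let $\br_p(\bu)$ list the monomials of degree at most $p$, and let
$\be_{\bnu}$ be the unit vector that selects $\bu^{\bnu}$. We write the two
one-sided fits as a single regression. For $\bx\in\B$ define
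\[
  \bu_i=\bH^{-1}(\bX_i-\bx),\qquad K_i=K(\bu_i),\qquad
  \bR_i=\begin{pmatrix}\I(\bX_i\in\A_0)\,\br_p(\bu_i)\\
                       \I(\bX_i\in\A_1)\,\br_p(\bu_i)\end{pmatrix},\qquad
  \be=\begin{pmatrix}-\be_{\bnu}\\ \be_{\bnu}\end{pmatrix},
\]
where the dependence of $\bu_i$, $K_i$ and $\bR_i$ on $\bx$ is suppressed. With
$\lambda=\bnu!\,\bh^{-\bnu}$, the location-based estimator is
\[
  \wh\tau(\bx)=\lambda\,\be^\top\wh\bb_\bx,\qquad
  \wh\bb_\bx=\argmin_{\bb}\sum_iK_i\,(Y_i-\bR_i^\top\bb)^2 .
\]

\section{Boundary Average Treatment Effect Curve}\label{sec:batec}

\subsection{Uncertainty Quantification}

Let $\wh\varepsilon_i=Y_i-\bR_i^\top\wh\bb_\bx$ be the residuals of the fit at
$\bx$, and set
\[
  \wh\bGamma_\bx=\frac1m\sum_iK_i\bR_i\bR_i^\top,\quad
  \wh\btheta_\bx=\wh\bGamma_\bx^{-1}\be,\quad
  \wh\psi_i(\bx)=\frac{\wh\btheta_\bx^\top\bR_iK_i\wh\varepsilon_i}{\sqrt m},\quad
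  \wh s_\bx^{\,2}=\sum_i\wh\psi_i(\bx)^2 .
\]
Because $\wh\bGamma_\bx$ is block diagonal, CTY's sandwich covariance estimator
equals
$\wh\Omega_{\bx,\by}=(\lambda^2/m)\sum_i\wh\psi_i(\bx)\wh\psi_i(\by)$. Take i.i.d.\
standard normal $\xi_i$, independent of $\bV$, and define
\[
  \wh T(\bx)=\frac{\wh\tau(\bx)-\tau(\bx)}{\wh\Omega_{\bx,\bx}^{1/2}},
  \qquad
  \wh Z(\bx)=\frac1{\wh s_\bx}\sum_i\wh\psi_i(\bx)\,\xi_i .
\]
Given $\bV$, the process $\wh Z$ is separable, centered and Gaussian, with
covariance
$\wh\Omega_{\bx,\by}/(\wh\Omega_{\bx,\bx}\wh\Omega_{\by,\by})^{1/2}$. It is thus
the process that CTY simulate. If some $\wh\bGamma_\bx$ is singular or some
$\wh s_\bx$ vanishes, we set $\wh T=\wh Z=0$. Lemma~\ref{l:lin} shows that this
event is negligible. For a critical value $c$, write
\[
  \wh{\mathrm I}(\bx;c)=\big[\,\wh\tau(\bx)-c\,\wh\Omega_{\bx,\bx}^{1/2},\
                              \wh\tau(\bx)+c\,\wh\Omega_{\bx,\bx}^{1/2}\,\big].
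\]

\begin{thm}[Coverage of Intervals and Bands]\label{thm:main}
Let Assumptions~\ref{a:dgp} and \ref{a:ker} hold, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item If $m\to\infty$ and $m\bar h^{2p+2}\to0$, then for each $\bx\in\B$,
\[
  \P\big[\tau(\bx)\in\wh{\mathrm I}\big(\bx;\Phi^{-1}(1-\alpha/2)\big)\big]
  \to1-\alpha .
\]
\item If $n^{v/(2+v)}|\bH|/(\log n)^3\to\infty$ and $m\bar h^{2p+2}\log n\to0$, then
\[
  \P\big[\tau(\bx)\in\wh{\mathrm I}(\bx;\wh c_\alpha)\text{ for all }\bx\in\B\big]
  \to1-\alpha,
\]
where
$\wh c_\alpha=\inf\{c>0:\P[\sup_{\bx\in\B}|\wh Z(\bx)|\ge c\mid\bV]\le\alpha\}$.
\end{enumerate}
\end{thm}

Theorem~3 of CTY follows on taking $d=2$, $h_1=h_2=h$ and $\bnu=\mathbf0$, in which
case $m=nh^2$ and $m\bar h^{2p+2}=nh^{2p+4}$.

\subsection{Preliminary Lemmas}

We treat both parts of the theorem at once. Tile $\mathbb{R}^d$ by boxes with side
lengths $h_1/m,\dots,h_d/m$, and form a grid $\B_n$ by choosing one point of $\B$
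in each box that meets $\B$. For $\bx\in\B$, let $\bz=\bz(\bx)$ be the grid point
in the same box, so that $\|\bH^{-1}(\bx-\bz)\|_\infty\le1/m$. Only observations in
$\N=\B+\bH\supp K$ enter any fit. The lemmas assume, in addition to
Assumptions~\ref{a:dgp} and \ref{a:ker}, that there are sequences $L\to\infty$ and
$\bar n\ge1$ such that
\begin{equation}\label{eq:R}
  \log|\B_n|\lesssim L,\quad n\P[\bX_i\in\N]\lesssim\bar n,\quad
  \frac{L^9}{m}\to0,\quad \frac{L^3\bar n^{2/q}}{m}\to0,\quad
  Lm\bar h^{2p+2}\to0 .
\end{equation}
These conditions imply $m\to\infty$ and $\bar h\to0$. For the band we will take
$L=\log n$ and $\bar n=n$.

Let $\varepsilon_i=Y_i-\E[Y_i\mid\bX_i]$, $\bGamma_\bx=\E\wh\bGamma_\bx$ and
$\bSigma_\bx=(n/m)\,\E[K_i^2\bR_i\bR_i^\top\varepsilon_i^2]$.

\begin{lem}[Invertibility]\label{l:inv}
For large $n$, the eigenvalues of $\bGamma_\bx$ and $\bSigma_\bx$ are bounded, and
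bounded away from zero, uniformly over $\B$.
\end{lem}

\begin{lem}[Local Sums]\label{l:sums}
Let $(\bX_i,\zeta_i)$ be i.i.d.\ with $\E[|\zeta_i|^r\mid\bX_i]\lesssim1$ for some
$r\ge2$. Fix $j\in\{1,2\}$, $t\in\{0,1\}$ and a multi-index $\bk$, and put
$\Lambda(\bx)=\sum_iK_i^j\,\bu_i^{\bk}\,\I(\bX_i\in\A_t)\,\zeta_i$. Then
\[
  \Lambda(\bz)-\E\Lambda(\bz)=O_\P\big(\sqrt{mL}+\bar n^{1/r}L\big),
  \qquad
  \Lambda(\bx)-\Lambda(\bz)=O_\P\big(\bar n^{1/r}L\big).
\]
\end{lem}

The population counterparts of $\wh\btheta_\bx$, $\wh\psi_i(\bx)$ and
$\wh s_\bx^{\,2}$ are
\[
  \btheta_\bx=\bGamma_\bx^{-1}\be,\qquad
  \psi_i(\bx)=\frac{\btheta_\bx^\top\bR_iK_i\varepsilon_i}{\sqrt m},\qquad
  s_\bx^2=n\,\E[\psi_i(\bx)^2]=\btheta_\bx^\top\bSigma_\bx\btheta_\bx .
\]
By Lemma~\ref{l:inv}, $\|\btheta_\bx\|$ and $s_\bx$ are bounded and bounded away
from zero.

\begin{lem}[Stochastic Linearization]\label{l:lin}
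With probability tending to one, $\wh\bGamma_\bx$ is invertible and $\wh s_\bx>0$
for all $\bx\in\B$. Moreover,
\[
  \wh T(\bx)=\frac1{s_\bz}\sum_i\psi_i(\bz)+o_\P(L^{-1/2}),\qquad
  \wh Z(\bx)=\frac1{s_\bz}\sum_i\psi_i(\bz)\,\xi_i+o_\P(L^{-1/2}).
\]
\end{lem}

\section{Ranking Maxima of Uncorrelated Sums}\label{sec:rank}

This section does not use the BD setup. It considers $k+1$ high-dimensional sums
that are uncorrelated and have the same covariance matrix, and shows that each is
asymptotically equally likely to have the largest maximum. The sums may be
dependent and may have different laws.

\begin{thm}[Ranking]\label{thm:rank}
Fix $k\ge1$ and $q\ge4$. For each $n$, let $W_1,\dots,W_n$ be i.i.d.\ centered
random arrays indexed by $a=(l,j)\in\{0,\dots,k\}\times\{1,\dots,N\}$, and let
$S=\sum_iW_i$. Suppose that the $k+1$ rows of $S$ are mutually uncorrelated and
have a common covariance matrix with unit diagonal. Suppose also that
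$L\to\infty$, $\log N\lesssim L$, and
\begin{equation}\label{eq:mom}
  nL^{9/2}\max_a\E|W_{1,a}|^3+nL^{3q/2}\,\E\|W_1\|_\infty^q\to0 .
\end{equation}
If $M_l=\max_jS_{lj}+o_\P(L^{-1/2})$ for $0\le l\le k$, then
\[
  \P\big[M_0>\max(M_1,\dots,M_k)\big]\to\frac1{k+1}.
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:rank}}

For arrays $y$ and $f$, let $\pi_a(y)=e^{y_a}/\sum_be^{y_b}$ and
$\langle f\rangle_y=\sum_a\pi_a(y)f_a$. Products and powers of arrays are taken
entrywise. Let $\iota$ be the indicator of row $0$. The whole proof concerns
\[
  F(y)=\langle\iota\rangle_y\in(0,1),
\]
the share of the softmax weight that falls on row $0$.

By \eqref{eq:mom} we can choose $\beta$, with $\beta/L^{3/2}\to\infty$, such that
\[
  \Delta(W):=n\beta^3\max_a\E|W_{1,a}|^3+n\beta^q\,\E\|W_1\|_\infty^q\to0 .
\]
Let $G_1,\dots,G_n$ be i.i.d.\ centered Gaussian arrays with the covariance of
$W_1$, independent of the $W_i$, and let $G=\sum_iG_i$. The entries of $G$ are
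standard normal, so Jensen's inequality gives, for fixed $s\ge1$,
\begin{equation}\label{eq:gmax}
  \E\|G\|_\infty^s\le\Big(\sum_a\E|G_a|^{sL}\Big)^{1/L}
  \le\big((k+1)N\big)^{1/L}(sL)^{s/2}\lesssim L^{s/2}.
\end{equation}
Since $\E|W_{1,a}|^3\ge n^{-3/2}$, we have $\beta^2L\lesssim\beta^3=o(\sqrt n)$.
Each $G_i$ has the law of $G/\sqrt n$, and $q\ge4$. Hence the Gaussian analogue of
$\Delta(W)$ satisfies
$\Delta(G)\lesssim\beta^3/\sqrt n+n(\beta^2L/n)^{q/2}\to0$.

\medskip\noindent\textit{Part 1: Lindeberg replacement.}
We have
$\frac{d}{dt}\langle f\rangle_{y+tw}=\langle fw\rangle-\langle f\rangle\langle w\rangle$,
with all brackets at $y+tw$. For $s\le3$, the $s$th derivative of
$t\mapsto F(y+tw)$ is therefore a sum of at most $48$ terms of the form
$\pm\langle\iota w^{s_0}\rangle\langle w^{s_1}\rangle\cdots\langle w^{s_r}\rangle$
with $s_0+\dots+s_r=s$. By Jensen's inequality, each term is at most
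$\langle|w|^s\rangle_{y+tw}$ in absolute value. Let $P_y(w)$ be the second-order
Taylor polynomial of $F$ at $y$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:taylor}
  |F(y+w)-P_y(w)|\le C\big(\langle|w|^3\rangle_y+\|w\|_\infty^q\big).
\end{equation}
Indeed, if $\|w\|_\infty\le1$, then $\pi_a(y+tw)\le e^2\pi_a(y)$ for $0\le t\le1$,
and Taylor's theorem gives the first term. If $\|w\|_\infty>1$, then $F(y+w)$ and
$|P_y(w)|$ are both at most a constant times $\|w\|_\infty^2\le\|w\|_\infty^q$.

Fix $\gamma\in\mathbb{R}$ and $i$, and take
$y=\beta(\gamma\iota+\sum_{i'<i}G_{i'}+\sum_{i'>i}W_{i'})$. Apply \eqref{eq:taylor}
with $w=\beta W_i$ and with $w=\beta G_i$. Both increments are independent of $y$
and they have the same first two moments, so $\E P_y(w)$ is the same for both.
Independence and $\sum_a\pi_a=1$ also give
$\E\langle|w|^3\rangle_y\le\max_a\E|w_a|^3$. Summing over $i$ yields
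\begin{equation}\label{eq:swap}
  \sup_\gamma\big|\E F(\beta(S+\gamma\iota))-\E F(\beta(G+\gamma\iota))\big|
  \le C\big(\Delta(W)+\Delta(G)\big)\to0 .
\end{equation}

\medskip\noindent\textit{Part 2: The Gaussian expectation.}
Let $\phi(\gamma)=\E F(\beta(G+\gamma\iota))$. The rows of $G$ are i.i.d.\ and
their shares add up to one, so $\phi(0)=1/(k+1)$. With $F$ and $\pi$ evaluated at
$\beta(G+\gamma\iota)$, we have $\phi'(\gamma)=\beta\,\E[F(1-F)]\ge0$. Put
$\rho_{ab}=\E[G_aG_b]$. Since
$\partial\pi_a/\partial G_b=\beta\pi_a(\I(a=b)-\pi_b)$ and $\rho_{aa}=1$, Gaussian
integration by parts gives
\[
  \E\|G\|_\infty\ \ge\ \E\sum_a\pi_aG_a
  \ =\ \beta\,\E\sum_{a,b}\pi_a\pi_b(1-\rho_{ab})
  \ \ge\ 2\beta\,\E[F(1-F)]\ =\ 2\phi'(\gamma).
\]
The last inequality holds because $\rho_{ab}\le1$ always, and $\rho_{ab}=0$ when
exactly one of $a,b$ lies in row $0$. By \eqref{eq:gmax},
$\sup_\gamma|\phi'(\gamma)|\lesssim\sqrt L$. Together with \eqref{eq:swap}, this
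shows that
\begin{equation}\label{eq:limit}
  \E F(\beta(S+\gamma\iota))\to\frac1{k+1}
  \qquad\text{for every nonrandom }\gamma=o(L^{-1/2}).
\end{equation}

\medskip\noindent\textit{Part 3: Removing the smoothing.}
Let $D=\max_jS_{0j}-\max_{l\ge1,\,j}S_{lj}$ and
$\wh D=M_0-\max(M_1,\dots,M_k)$. Choose a nonrandom $\eta=o(L^{-1/2})$ with
$\P[|\wh D-D|>\eta]\to0$, and set
\[
  \gamma=\eta+\frac{L+\log(kN)}{\beta}=o(L^{-1/2}).
\]
At the point $\beta(S\pm\gamma\iota)$, the log-odds $\log(F/(1-F))$ differ from
$\beta(D\pm\gamma)$ by at most $\log(kN)$. Suppose $|\wh D-D|\le\eta$. If
$\wh D>0$, the log-odds at $\beta(S+\gamma\iota)$ are at least $L$. If
$\wh D\le0$, those at $\beta(S-\gamma\iota)$ are at most $-L$. In either case,
\[
  F(\beta(S-\gamma\iota))-e^{-L}\le\I(\wh D>0)\le F(\beta(S+\gamma\iota))+e^{-L}.
\]
Take expectations and apply \eqref{eq:limit}. \qed

\section{Proofs}\label{sec:proofs}

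We repeatedly use three bounds: $K$ is bounded, $\bu_i$ and $\bR_i$ are bounded
when $K_i>0$, and $n\P[K_i>0]\lesssim m$.

\subsection{Proof of Lemma~\ref{l:inv}}

The upper bounds follow from the three bounds above. Both matrices are block
diagonal. By a change of variables and Assumption~\ref{a:dgp}(ii) and (iv), the
quadratic form of block $t$ at a unit vector $\ba$ is at least a constant times
$\int_{E_{t,\bx}}(\ba^\top\br_p)^2$. For $\eta>0$, let
\[
  g_\eta(\ba)=\int_{\supp K}\big(1-(\ba^\top\br_p(\bu))^2/\eta\big)_+\,d\bu .
\]
These functions are continuous on the unit sphere. They decrease to zero as
$\eta\downarrow0$, because a nonzero polynomial vanishes only on a null set. By
Dini's theorem, some $\eta>0$ has $\sup_\ba g_\eta(\ba)\le\kappa/2$. Since
$y^2\ge\eta-\eta(1-y^2/\eta)_+$, Assumption~\ref{a:ker}(ii) gives
$\int_{E_{t,\bx}}(\ba^\top\br_p)^2\ge\eta(\kappa-g_\eta(\ba))\ge\eta\kappa/2$. \qed

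\subsection{Proof of Lemma~\ref{l:sums}}

Let $f_\bz$, $\bz\in\B_n$, be uniformly bounded functions that vanish outside $\N$
and satisfy $n\E|f_\bz(\bX_i)|\lesssim\sigma^2$. We claim that
\begin{equation}\label{eq:bern}
  \max_{\bz\in\B_n}\Big|\sum_i\big(f_\bz(\bX_i)\zeta_i-\E[f_\bz(\bX_i)\zeta_i]\big)\Big|
  =O_\P\big(\sigma\sqrt L+\bar n^{1/r}L\big).
\end{equation}
Fix $A\ge1$ and replace $\zeta_i$ by $\zeta_i\I(|\zeta_i|\le b)$, where
$b=A\bar n^{1/r}$. The probability that this changes any of the sums
$\sum_if_\bz(\bX_i)\zeta_i$ is $\lesssim\bar nb^{-r}=A^{-r}$. Their means change by
$\lesssim\bar nb^{1-r}\le\bar n^{1/r}$. Apply Bernstein's inequality to the
truncated sums with $u=L+\log|\B_n|\lesssim L$. Outside an event of probability
$2e^{-L}$, all of them are within $O(\sigma\sqrt L+bL)$ of their means. As $A$ is
arbitrary, \eqref{eq:bern} follows.

The first assertion of the lemma is \eqref{eq:bern} with $\sigma^2=m$. For the
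second, let $g(\bu)=K(\bu)^j\bu^{\bk}$ and suppose
$\supp K\subseteq[-\varrho,\varrho]^d$. If $\|\bu'-\bu\|_\infty\le1/m\le1$, then
\[
  |g(\bu')-g(\bu)|\lesssim\omega(\bu):=
  m^{-1}\I(\|\bu\|_\infty\le\varrho+1)
  +\I\big(\big|\|\bu\|_\infty-1\big|\le1/m\big).
\]
The last term accounts for the jump of the uniform kernel. Put
$f_\bz(\by)=\omega(\bH^{-1}(\by-\bz))\,\I(\by\in\N)$, so that
$|\Lambda(\bx)-\Lambda(\bz)|\lesssim\sum_if_\bz(\bX_i)|\zeta_i|$. Since
$\int\omega\lesssim1/m$, we have $n\E f_\bz(\bX_i)\lesssim1$, and the last sum has
mean $O(1)$. Now apply \eqref{eq:bern} to $|\zeta_i|$ with $\sigma=1$. \qed

\subsection{Proof of Lemma~\ref{l:lin}}

Let $\delta=\sqrt{L/m}$. Condition \eqref{eq:R} gives
\[
  \delta=o(1/L),\quad \bar n^{1/q}L=o(\sqrt{m/L}),\quad
  \bar n^{2/q}L=o(m/L),\quad \sqrt m\,\bar h^{p+1}=o(L^{-1/2}).
\]
Let $\chi_i$ stand for either $1$ or $\xi_i$, and put
$\bQ^\chi_\bx=m^{-1/2}\sum_iK_i\bR_i\varepsilon_i\chi_i$. Apply
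Lemma~\ref{l:sums} entry by entry, with $r=q$ for
$\zeta_i\in\{1,\xi_i,|\xi_i|,\varepsilon_i\chi_i\}$ and with $r=q/2$ for
$\zeta_i=\varepsilon_i^2$. This gives
\begin{gather}
  \wh\bGamma_\bx=\bGamma_\bz+O_\P(\delta),\qquad
  \frac1m\sum_iK_i^2\bR_i\bR_i^\top\varepsilon_i^2=\bSigma_\bz+o_\P(1/L),
  \label{eq:a}\\
  \frac1m\sum_iK_i|\chi_i|=O_\P(1),\qquad
  \frac1m\sum_iK_i\bR_i\bR_i^\top\xi_i=O_\P(\delta),\label{eq:b}\\
  \bQ^\chi_\bx=\bQ^\chi_\bz+o_\P(L^{-1/2}),\qquad
  \bQ^\chi_\bz=O_\P(\sqrt L),\label{eq:c}
\end{gather}
where, here and below, $K_i$ and $\bR_i$ are evaluated at $\bx$. By \eqref{eq:a}
and Lemma~\ref{l:inv}, every $\wh\bGamma_\bx$ is invertible with probability
tending to one, $\wh\bGamma_\bx^{-1}=O_\P(1)$, and
$\wh\btheta_\bx=\btheta_\bz+O_\P(\delta)$.

\medskip\noindent\textit{Numerators.}
Let $\bb_\bx$ list the Taylor coefficients $\bh^{\bk}\mu_t^{(\bk)}(\bx)/\bk!$ for
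$t\in\{0,1\}$ and $|\bk|\le p$. Then $\tau(\bx)=\lambda\be^\top\bb_\bx$, so
$\wh T(\bx)=\sqrt m\,\be^\top(\wh\bb_\bx-\bb_\bx)/\wh s_\bx$. By Taylor's theorem,
$Y_i-\bR_i^\top\bb_\bx=\varepsilon_i+O(\bar h^{p+1})$ whenever $K_i>0$. The first
bounds in \eqref{eq:b} and \eqref{eq:c} now give
\begin{equation}\label{eq:score}
  \frac1{\sqrt m}\sum_iK_i\bR_i\,(Y_i-\bR_i^\top\bb_\bx)\,\chi_i
  =\bQ^\chi_\bz+o_\P(L^{-1/2}).
\end{equation}
For $\chi_i=1$, the normal equations show that the left side equals
$\sqrt m\,\wh\bGamma_\bx(\wh\bb_\bx-\bb_\bx)$. In particular,
$\wh\bb_\bx-\bb_\bx=O_\P(\delta)$. For $\chi_i=\xi_i$, it then follows from
\eqref{eq:b} that replacing $\bb_\bx$ by $\wh\bb_\bx$ changes the left side by
$O_\P(\sqrt m\,\delta^2)=o_\P(L^{-1/2})$. Multiplying by
$\wh\btheta_\bx^\top/\wh s_\bx$ in both cases, we obtain
\begin{equation}\label{eq:TZ}
  \wh T(\bx)=\frac{\wh\btheta_\bx^\top}{\wh s_\bx}
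             \big(\bQ^1_\bz+o_\P(L^{-1/2})\big),\qquad
  \wh Z(\bx)=\frac{\wh\btheta_\bx^\top}{\wh s_\bx}
             \big(\bQ^\xi_\bz+o_\P(L^{-1/2})\big),
\end{equation}
provided that no $\wh s_\bx$ vanishes.

\medskip\noindent\textit{Denominator.}
The number $\wh s_\bx$ is the Euclidean norm of
$(m^{-1/2}\wh\btheta_\bx^\top\bR_iK_i\wh\varepsilon_i)_{i\le n}$, and
\[
  \max_{i:K_i>0}|\wh\varepsilon_i-\varepsilon_i|
  \lesssim\bar h^{p+1}+\|\wh\bb_\bx-\bb_\bx\|=O_\P(\delta).
\]
By the triangle inequality and \eqref{eq:b}, replacing $\wh\varepsilon_i$ by
$\varepsilon_i$ changes the norm by $O_\P(\delta)$. By \eqref{eq:a}, the square of
the new norm is $s_\bz^2+o_\P(1/L)$. Hence $\wh s_\bx=s_\bz+o_\P(1/L)$, which is
positive throughout $\B$ with probability tending to one, and
$\wh\btheta_\bx/\wh s_\bx=\btheta_\bz/s_\bz+o_\P(1/L)$. Insert this in
\eqref{eq:TZ}. The lemma follows, because $\bQ^\chi_\bz=O_\P(\sqrt L)$ and
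$\btheta_\bz^\top\bQ^\chi_\bz=\sum_i\psi_i(\bz)\chi_i$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

We first show that the band has limiting coverage $1-\alpha$ whenever \eqref{eq:R}
holds. Fix $k\ge1$. Let $\xi_{i0}=1$, and let $\xi_{il}$, $1\le l\le k$, be i.i.d.\
standard normal and independent of $\bV$. Write $\wh Z_l$ for the process $\wh Z$
built from $(\xi_{il})_{i\le n}$, and put $M_0=\sup_\B|\wh T|$ and
$M_l=\sup_\B|\wh Z_l|$. Define $W_i$ to be the array whose row $l$ has the
$N=2|\B_n|$ entries
\[
  \pm\,\psi_i(\bz)\,\xi_{il}/s_\bz,\qquad\bz\in\B_n .
\]
The $W_i$ are i.i.d.\ and centered. Because $\E[\xi_{il}\xi_{il'}]=\I(l=l')$ for
all $0\le l,l'\le k$, the rows of $S=\sum_iW_i$ are uncorrelated and have a common
covariance matrix with unit diagonal. The bound
$|\psi_i(\bz)|\lesssim m^{-1/2}K(\bH^{-1}(\bX_i-\bz))|\varepsilon_i|$ gives
\[
  n\max_a\E|W_{1,a}|^3\lesssim m^{-1/2},\qquad
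  n\,\E\|W_1\|_\infty^q\lesssim\bar n\,m^{-q/2}.
\]
So the left side of \eqref{eq:mom} is
$\lesssim(L^9/m)^{1/2}+(L^3\bar n^{2/q}/m)^{q/2}\to0$. Lemma~\ref{l:lin} gives
$M_l=\max_jS_{lj}+o_\P(L^{-1/2})$ for $0\le l\le k$, and Theorem~\ref{thm:rank}
applies.

Let $U=\P[M_1<M_0\mid\bV]$. By \eqref{eq:moments} and Theorem~\ref{thm:rank},
$\E[U^k]\to1/(k+1)$ for every $k$. Thus $U$ converges in distribution to the
uniform law on $[0,1]$. The map $c\mapsto\P[M_1<c\mid\bV]$ is nondecreasing and
left-continuous, and it vanishes at $0$. The definition of $\wh c_\alpha$ therefore
gives
\[
  \{U<1-\alpha\}\subseteq\{M_0\le\wh c_\alpha\}\subseteq\{U\le1-\alpha\}.
\]
Hence $\P[M_0\le\wh c_\alpha]\to1-\alpha$. Outside the negligible event in
Lemma~\ref{l:lin}, $\{M_0\le\wh c_\alpha\}$ is the event that the band covers
$\tau$.

It remains to check \eqref{eq:R}. For part (ii), take $L=\log n$ and $\bar n=n$.
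The last two conditions in \eqref{eq:R} are then the two hypotheses. They imply
$m\ge n^{2/q}$ for large $n$, so $L^9/m\to0$ and $\bar h\to0$. Counting boxes gives
$|\B_n|\lesssim m^d/|\bH|=nm^{d-1}\lesssim n^d$.

For part (i), replace $\B$ by $\{\bx\}$. Then $|\B_n|=1$, we may take $\bar n=m$,
and \eqref{eq:R} holds if $L\to\infty$ slowly enough. Outside the negligible event,
$\wh Z(\bx)$ is standard normal given $\bV$, so
$\wh c_\alpha=\Phi^{-1}(1-\alpha/2)$ and the band is the stated interval. \qed

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:main} is complete. We close with three further
consequences of the argument.

\subsection{Distributional Approximation}

Section SA-3.2 of CTY's supplement pairs each coverage statement with a
distributional one. The pointwise statement is that $\wh T(\bx)$ is asymptotically
standard normal under the conditions of Theorem~\ref{thm:main}(i). This follows
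from Lemma~\ref{l:lin} with $\B=\{\bx\}$ and Lyapunov's central limit theorem. The
uniform statement is that, under the conditions of Theorem~\ref{thm:main}(ii),
\begin{equation}\label{eq:ks}
  \sup_u|\wh J(u)-J(u)|=o_\P(1),\qquad
  J(u)=\P[M_0<u],\quad\wh J(u)=\P[M_1<u\mid\bV].
\end{equation}

To prove \eqref{eq:ks}, let $M',M'',M'''$ be copies of $M_0$ computed from three
further independent samples. Then
\[
  \E\big[(\wh J(M')-J(M'))^2\big]
  =\P[M'>M_1\vee M_2]-2\,\P[M'>M_1\vee M'']+\P[M'>M''\vee M'''].
\]
Rows built from independent samples are uncorrelated, so Theorem~\ref{thm:rank}
applies to each probability as in Section~\ref{sec:mainproof}. The right side tends
to $\frac13-\frac23+\frac13=0$. Similarly $\P[M'>M'']\to\frac12$, so
$\P[M'=M'']\to0$ and the largest atom of $M'$ tends to zero.

Fix $\epsilon>0$ and take $n$ so large that no atom exceeds $\epsilon$. Then $J(M')$
falls in any subinterval of $[0,1]$ of length $2\epsilon$ with probability at least
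$\epsilon$. If $\wh J(u)>J(u)+3\epsilon$ for some $u$, monotonicity gives
$\wh J-J>\epsilon$ wherever $J\in(J(u),J(u)+2\epsilon)$. If
$\wh J(u)<J(u)-3\epsilon$, it gives $J-\wh J>\epsilon$ wherever
$J\in(J(u)-2\epsilon,J(u))$. In both cases
$\E[(\wh J(M')-J(M'))^2\mid\bV]\ge\epsilon^3$. Markov's inequality now yields
\eqref{eq:ks}.

\subsection{Smaller Bandwidths for Piecewise Linear Boundaries}

In the setting of CTY's main text, $\N$ has area $O(h)$, so we may take
$\bar n=nh$ and $L=\log n$. The first hypothesis of Theorem~\ref{thm:main}(ii) can
then be weakened to
\[
  n^{v/(2+v)}\,h^{(2+2v)/(2+v)}/(\log n)^3\to\infty .
\]
This is the condition $L^3\bar n^{2/q}/m\to0$. It implies
$m\ge(nh)^{2/q}=(nm)^{1/q}$ for large $n$, and hence $L^9/m\to0$. So \eqref{eq:R}
holds. With four moments ($v=2$), the requirement is $nh^3/(\log n)^6\to\infty$,
whereas CTY need $nh^4$ to exceed a power of $\log n$.

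\subsection{Largest Boundary Average Treatment Effect}

Whenever the band covers $\tau$, the largest effect $\sup_\B\tau$ lies between the
suprema of its lower and upper edges. That interval therefore has coverage at least
$1-\alpha+o(1)$ under the conditions of Theorem~\ref{thm:main}(ii). This is
Theorem~6 of CTY.

\end{document}
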